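\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Asymptotics of Target-Aware Linear Regression\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known marginals of a target population can sharpen a regression fitted to data from another population. Hou and Zheng (2026) use them by adding a Wasserstein-type penalty to least squares, and their main theorem gives the asymptotic distribution of the resulting hybrid estimator. We give a simpler proof. Completing one square writes the nonconvex loss as a strongly convex quadratic plus a nonnegative term that vanishes at an explicit linear statistic. Every minimizer is then within $O_p(n^{-1})$ of that statistic. The argument needs no consistency step, uniform law of large numbers, Hessian limit for the loss, or mean value expansion. The same quadratic yields their theorem on moment matching. A short moment lemma gives the mean squared errors of all three target-aware estimators. Sub-Gaussian covariates are not required.
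\end{abstract}

\section{Introduction}

A regression model is often trained on one population and used on another. When the marginal laws of the covariates and the response are known in the second population, they constrain the coefficients. Hou and Zheng \cite{hz} study three estimators that use these constraints: a \emph{hybrid-loss estimator}, which is their benchmark, and two cheaper alternatives based on \emph{moment matching} and \emph{two-stage calibration}.

Their main result \cite[Theorem 3.1]{hz} is the asymptotic normality of the hybrid estimator. The loss contains a square root and need not be convex, and their proof follows the general scheme for M-estimators. It derives consistency from uniform convergence of the loss, linearizes the gradient, takes the limit of the Hessian at a random intermediate point, and inverts a mean value expansion.

This scheme can be avoided. The only nonquadratic term in the loss is $(t-\sigma)^2$, where $t^2$ is quadratic in the coefficients and $\sigma>0$ is known. For every $\tau>0$,
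\begin{equation}
(t-\sigma)^2=\Bigl(1-\frac{\sigma}{\tau}\Bigr)t^2+\frac{\sigma}{\tau}(t-\tau)^2+\sigma(\sigma-\tau).
\label{eq:square}
\end{equation}
Take $\tau$ to be the value of $t$ at a candidate point. The middle term is nonnegative and vanishes at the candidate. A point with smaller loss than the candidate must therefore give a smaller value to the quadratic that remains, and this confines it to a small ball. All approximations are made at the one explicit candidate.

The \textbf{contributions} of this paper are the following.
\begin{enumerate}
\item We prove the main theorem of \cite{hz}, for every weight $\omega\ge0$ and every coefficient vector, from \eqref{eq:square} and the central limit theorem. The whole proof is in Sections~\ref{app:derivations} and~\ref{app:hybrid}.
\item We obtain the moment-matching theorem from the same quadratic and the intermediate value theorem.
\item We justify the passage to mean squared errors, including the two-stage theorem, using only fourth moments. For the hybrid estimator this passage requires $\omega>0$.
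\end{enumerate}

\section{Related Work}

{\bf Target-aware regression.}
The model, the estimators and the limiting formulas below are due to Hou and Zheng \cite{hz}, whose proofs are the only earlier ones we know. The noise statistics and the leading linear terms also come from their proofs, and we keep their Taylor expansion of the two-stage estimator. What differs is the argument that the hybrid and moment-matching estimators are close to their linear terms.

{\bf Convexity arguments in asymptotics.}
Pollard \cite{pollard} and Hjort and Pollard \cite{hp} obtain consistency and normality together by comparing the minimizer of a convex criterion with that of a quadratic. We borrow this strategy. Their results do not apply directly, because the hybrid penalty typically vanishes on the surface of an ellipsoid and is positive inside it, which makes the loss nonconvex for large weights.

{\bf Hidden convexity.}
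Certifying a global minimum by a convex quadratic Lagrangian is classical for trust-region problems \cite{ms,more} and for cubic regularization \cite{np}; see \cite{xia} for a survey. Identity \eqref{eq:square} is an instance of this device, which we apply at an approximate stationary point. Our moment-matching proof uses the device in its usual form.

{\bf Moments under random design.}
The risk of least squares can be infinite unless the design satisfies a small-ball type condition; see Mourtada \cite{mourtada}. Sarkar, Khare and Srivastava \cite{sks} give a continuous sub-Gaussian design whose smallest singular value has no finite negative moment. The example in Remark~\ref{rem:zero} is of this kind.

\section{Methods}

This section defines the estimators and states the results. Theorems~\ref{thm:hybrid}--\ref{thm:cali} carry the same numbers as in \cite{hz}. The Supplement contains the proofs.

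\subsection{Setup and notation}

Put $\tilde X=(1,X^\top)^\top$ for $X\in\R^d$, and let $\theta=(\beta_0,\beta^\top)^\top$ be the true coefficient vector.

\begin{assumption}\label{as:model}
In both populations $Y=\tilde X^\top\theta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ is independent of $X$.
\end{assumption}

\begin{assumption}\label{as:source}
The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d.\ from the source population. There $X$ has mean $\mu_{s,x}$, covariance $\Sigma_{s,x}\succ0$, and $\E\|X\|^4<\infty$.
\end{assumption}

\begin{assumption}\label{as:target}
In the target population, $X$ has known mean $\mu_{k,x}$ and covariance $\Sigma_{k,x}\succ0$, and $Y$ has known mean $\mu_{k,y}$ and variance $\sigma_{k,y}^2>0$.
\end{assumption}

Hou and Zheng assume in addition that the source covariate is sub-Gaussian and that the target marginals are Gaussian. We use neither condition. Abbreviate
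\[
\mu=(1,\mu_{k,x}^\top)^\top,\qquad \Sigma=\diag(0,\Sigma_{k,x}),\qquad \sigma=\sigma_{k,y},\qquad v=\Sigma\theta,\qquad Q_s=\E\tilde X_1\tilde X_1^\top.
\]
The assumptions give $Q_s\succ0$, $\mu^\top\theta=\mu_{k,y}$ and $\theta^\top\Sigma\theta+\sigma_\varepsilon^2=\sigma^2$. For a trial vector $\vartheta=(b_0,b^\top)^\top$, define
\[
s(\vartheta)=\frac1n\sum_{i=1}^n(Y_i-\tilde X_i^\top\vartheta)^2,\qquad
t(\vartheta)=\sqrt{\vartheta^\top\Sigma\vartheta+s(\vartheta)}.
\]
Ties among minimizers may be broken by any measurable rule.

\subsection{Hybrid-loss estimator}

For $\omega\ge0$, let $\hat\theta^{\mathrm H}$ minimize
\[
L_{\mathrm H}(\vartheta)=s(\vartheta)+\omega(\mu^\top\vartheta-\mu_{k,y})^2+\omega\bigl(t(\vartheta)-\sigma\bigr)^2
\]
over $\R^{d+1}$, and set
\[
Q(\omega)=Q_s+\omega\mu\mu^\top+\frac{\omega}{\sigma^2}vv^\top,\qquad
\Omega(\omega)=Q_s+\frac{\omega^2\sigma_\varepsilon^2}{2\sigma^4}vv^\top.
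\]

\begin{theorem}[Main theorem]\label{thm:hybrid}
Let Assumptions~\ref{as:model}--\ref{as:target} hold and fix $\omega\ge0$. Then
\[
\sqrt n\,(\hat\theta^{\mathrm H}-\theta)\Rightarrow\mathcal N\bigl(0,\Sigma_{\mathrm H}(\omega)\bigr),\qquad
\Sigma_{\mathrm H}(\omega)=\sigma_\varepsilon^2\,Q(\omega)^{-1}\Omega(\omega)Q(\omega)^{-1}.
\]
\end{theorem}

\begin{corollary}\label{cor:hybrid}
If moreover $\omega>0$, then $n\,\E\bigl[(\hat\theta^{\mathrm H}-\theta)(\hat\theta^{\mathrm H}-\theta)^\top\bigr]\to\Sigma_{\mathrm H}(\omega)$.
\end{corollary}

The trace of the slope block gives the mean squared error in \cite[Corollary 3.1]{hz}. The trace against $\Sigma+\mu\mu^\top$ gives the excess prediction error in the target population.

\begin{remark}[The $\omega=0$ boundary]\label{rem:zero}
The mean squared error formula is stated in \cite{hz} for $\omega=0$ as well, where the estimator is ordinary least squares (OLS). It can fail there even for bounded covariates. Take $d=1$, $\sigma_\varepsilon>0$ and $\mathbb P(X\le x)=1/\log(1/x)$ for $0<x\le1/e$. The OLS slope has conditional variance $\sigma_\varepsilon^2/\sum_i(X_i-\bar X)^2$. Restricting to the event $\max_iX_i\le x$ shows that its mean squared error is at least $\sigma_\varepsilon^2/\{nx^2\log^n(1/x)\}$. Letting $x\downarrow0$ makes this infinite for each $n\ge2$. Theorem~\ref{thm:hybrid} is unaffected.
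\end{remark}

\subsection{Constrained moment-matching (MM) estimator}

Among the minimizers of
\[
L_{\mathrm{MM}}(\vartheta)=(\mu^\top\vartheta-\mu_{k,y})^2+\bigl(t(\vartheta)-\sigma\bigr)^2,
\]
let $\hat\theta^{\mathrm{MM}}$ have the least value of $\sum_i\{Y_i-\mu_{k,y}-(X_i-\mu_{k,x})^\top b\}^2$. This sum equals $ns(\vartheta)$ whenever $\mu^\top\vartheta=\mu_{k,y}$. For $\beta\ne0$, put
\[
J=\begin{pmatrix}\mu_{k,x}^\top\\-I_d\end{pmatrix},\qquad
Q_{s\mid k}=J^\top Q_sJ=\Sigma_{s,x}+(\mu_{s,x}-\mu_{k,x})(\mu_{s,x}-\mu_{k,x})^\top,
\]
\[
v_{\sigma\beta}=\Sigma_{k,x}\beta,\qquad
\kappa=v_{\sigma\beta}^\top Q_{s\mid k}^{-1}v_{\sigma\beta},\qquad
\Omega=Q_{s\mid k}-\Bigl(\frac1\kappa-\frac{\sigma_\varepsilon^2}{2\kappa^2}\Bigr)v_{\sigma\beta}v_{\sigma\beta}^\top.
\]

\begin{theorem}\label{thm:mm}
Let Assumptions~\ref{as:model}--\ref{as:target} hold with $\beta\ne0$. Then
\[
\sqrt n\,(\hat\theta^{\mathrm{MM}}-\theta)\Rightarrow\mathcal N(0,\Sigma_{\mathrm{MM}}),\qquad
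\Sigma_{\mathrm{MM}}=\sigma_\varepsilon^2\,JQ_{s\mid k}^{-1}\Omega\,Q_{s\mid k}^{-1}J^\top.
\]
\end{theorem}

\begin{corollary}\label{cor:mm}
In the same setting, $n\,\E\bigl[(\hat\theta^{\mathrm{MM}}-\theta)(\hat\theta^{\mathrm{MM}}-\theta)^\top\bigr]\to\Sigma_{\mathrm{MM}}$.
\end{corollary}

\subsection{Two-stage calibration estimator}

As in \cite{hz}, normalize here so that $\mu_{k,x}=0$ and $\Sigma_{k,x}=I_d$. With $\hat\sigma_\varepsilon^2=ns(\hat\theta^{\mathrm{OLS}})/(n-d-1)$, let
\[
\hat\beta^{\mathrm{cali}}=\sqrt{(\sigma^2-\hat\sigma_\varepsilon^2)_+}\;\frac{\hat\beta^{\mathrm{OLS}}}{\|\hat\beta^{\mathrm{OLS}}\|},
\]
and use the value $0$ when this expression is undefined. Take an independent test sample $(X_j^{\mathrm{test}},Y_j^{\mathrm{test}})_{j\le m}$ from the linear model, with covariates of empirical mean $0$ and empirical second moment $I_d$. The calibrated predictions are $\tilde Y_j=\mu_{k,y}+(X_j^{\mathrm{test}})^\top\hat\beta^{\mathrm{cali}}$.

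\begin{theorem}\label{thm:cali}
Let Assumptions~\ref{as:model}--\ref{as:target} hold with this normalization and with $\beta\ne0$. Then
\[
\E\|\hat\beta^{\mathrm{cali}}-\beta\|^2=\frac{\sigma_\varepsilon^2}{n}\left[\tr(\Sigma_{s,x}^{-1})-\frac{\beta^\top\Sigma_{s,x}^{-1}\beta}{\|\beta\|^2}+\frac{\sigma_\varepsilon^2}{2\|\beta\|^2}\right]+o(n^{-1}),
\]
and $\E\bigl[m^{-1}\sum_j(\tilde Y_j-Y_j^{\mathrm{test}})^2\bigr]=\sigma_\varepsilon^2+\E\|\hat\beta^{\mathrm{cali}}-\beta\|^2$.
\end{theorem}

\section{Discussion}

A Taylor expansion describes the loss only near $\theta$, so a proof based on it must first show that the estimator lies there. Identity \eqref{eq:square} holds on the whole parameter space. One inequality therefore gives consistency, the rate and the linear expansion together, and the square root is never differentiated at the estimator.

The proof also covers two features of the estimator as it is computed in \cite{hz}. First, its constants are uniform for $\omega$ in a bounded interval, and the coefficients of the linear term are continuous in $\omega$. Theorem~\ref{thm:hybrid} thus holds for any data-driven weight $\hat\omega\ge0$ that converges in probability to a finite constant $\omega$. Second, it holds for any point whose loss is within $o_p(n^{-1})$ of the minimum, because that tolerance only replaces the $0$ in \eqref{eq:compare}. We do not address the question of semiparametric efficiency raised in \cite{hz}.

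\begin{thebibliography}{9}

\bibitem{hp} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

\bibitem{hz} Z.~Hou and T.~Zheng. Target-aware linear regression under distribution shift. arXiv:2606.22775, 2026.

\bibitem{more} J.~J. Mor\'e. Generalizations of the trust region problem. \emph{Optimization Methods and Software}, 2:189--209, 1993.

\bibitem{ms} J.~J. Mor\'e and D.~C. Sorensen. Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing}, 4:553--572, 1983.

\bibitem{mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{The Annals of Statistics}, 50:2157--2178, 2022.

\bibitem{np} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108:177--205, 2006.

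\bibitem{pollard} D.~Pollard. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory}, 7:186--199, 1991.

\bibitem{sks} P.~Sarkar, K.~Khare and S.~Srivastava. Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: Applications and limitations. arXiv:2602.21487, 2026.

\bibitem{xia} Y.~Xia. A survey of hidden convex optimization. arXiv:1902.10921, 2019.

\end{thebibliography}

\newpage
\begin{center}\Large\bfseries Supplement\end{center}

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section{Estimator Derivations}\label{app:derivations}

The losses depend on the sample only through
\[
Q_n=\frac1n\sum_i\tilde X_i\tilde X_i^\top,\qquad
u=\frac1n\sum_i\tilde X_i\varepsilon_i,\qquad
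w=\frac1n\sum_i\varepsilon_i^2-\sigma_\varepsilon^2.
\]
Indeed, expanding the squares gives
\begin{equation}
\begin{aligned}
s(\theta+h)&=\sigma_\varepsilon^2+w-2u^\top h+h^\top Q_nh,\\
t(\theta+h)^2&=\sigma^2+w+2(v-u)^\top h+h^\top(\Sigma+Q_n)h.
\end{aligned}
\label{eq:expand}
\end{equation}
Hence, for any real $\lambda$,
\begin{equation}
\begin{aligned}
F_\lambda(h)&:=s(\theta+h)+\omega(\mu^\top h)^2+\lambda\,t(\theta+h)^2\\
&\phantom{:}=F_\lambda(0)-2\{u-\lambda(v-u)\}^\top h+h^\top B_\lambda h,
\end{aligned}
\label{eq:F}
\end{equation}
where $B_\lambda=Q_n+\omega\mu\mu^\top+\lambda(\Sigma+Q_n)$.

Let $r$ be the Euclidean norm of $(Q_n-Q_s,u,w)$, which is an average of i.i.d.\ centered square-integrable vectors. Since $\E\varepsilon^3=0$ and $\operatorname{Var}(\varepsilon^2)=2\sigma_\varepsilon^4$, the central limit theorem gives
\begin{equation}
r=O_p(n^{-1/2}),\qquad \sqrt n\,(u,w)\Rightarrow\mathcal N\bigl(0,\diag(\sigma_\varepsilon^2Q_s,\,2\sigma_\varepsilon^4)\bigr).
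\label{eq:clt}
\end{equation}
All expansions below are deterministic statements on the event $r\le r_0$, whose probability tends to one. The small number $r_0>0$ and the constants in $O(\cdot)$ depend only on $\omega$ and the population parameters.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hybrid}}\label{app:hybrid}

\emph{Candidate.}\;
Let
\[
a=Q(\omega)^{-1}\Bigl(u-\frac{\omega w}{2\sigma^2}\,v\Bigr)=O(r).
\]
By \eqref{eq:clt}, $\sqrt n\,a\Rightarrow\mathcal N(0,\Sigma_{\mathrm H}(\omega))$. It suffices to show that $\delta:=\hat\theta^{\mathrm H}-\theta-a$ is $O(r^2)$.

Put $\tau=t(\theta+a)$. By \eqref{eq:expand}, $\tau^2=\sigma^2+w+2v^\top a+O(r^2)$, so $\tau>0$ and
\[
\lambda:=\omega\Bigl(1-\frac\sigma\tau\Bigr)=\omega\,\frac{\tau^2-\sigma^2}{\tau(\tau+\sigma)}=\frac{\omega}{2\sigma^2}(w+2v^\top a)+O(r^2).
\]
Thus $B_\lambda=Q_s+\omega\mu\mu^\top+O(r)\succeq cI$, where $c$ is half the least eigenvalue of $Q_s$, and
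\[
g:=B_\lambda a-u+\lambda(v-u)=Q(\omega)a-u+\frac{\omega w}{2\sigma^2}\,v+O(r^2)=O(r^2).
\]

\emph{Comparison.}\;
By \eqref{eq:square}, for every $h\in\R^{d+1}$,
\[
L_{\mathrm H}(\theta+h)=F_\lambda(h)+\frac{\omega\sigma}{\tau}\bigl(t(\theta+h)-\tau\bigr)^2+\omega\sigma(\sigma-\tau).
\]
The middle term is nonnegative and is zero at $h=a$. So $L_{\mathrm H}(\hat\theta^{\mathrm H})\le L_{\mathrm H}(\theta+a)$ implies
\begin{equation}
0\ \ge\ F_\lambda(a+\delta)-F_\lambda(a)=2g^\top\delta+\delta^\top B_\lambda\delta\ \ge\ c\|\delta\|^2-2\|g\|\,\|\delta\|.
\label{eq:compare}
\end{equation}
Therefore $\|\delta\|\le2\|g\|/c=O(r^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:mm}}\label{app:mm}

Take $\omega=0$ in \eqref{eq:F} and let $G=JQ_{s\mid k}^{-1}J^\top$. The columns of $J$ form a basis of $\mu^\perp$, and $J^\top v=-v_{\sigma\beta}$. Also $GQ_sG=G$ and $v^\top Gv=\kappa>0$.

\medskip
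\emph{Candidate.}\;
Let $\lambda_0=(w+2v^\top Gu)/(2\kappa)=O(r)$. For $|\lambda-\lambda_0|\le r$ the matrix $B_\lambda=Q_s+O(r)$ is positive definite, so $F_\lambda$ has the unique minimizer
\[
h_\lambda=J(J^\top B_\lambda J)^{-1}J^\top\{u-\lambda(v-u)\}=G(u-\lambda v)+O(r^2)
\]
on $\mu^\perp$. By \eqref{eq:expand}, uniformly in these $\lambda$,
\[
t(\theta+h_\lambda)^2-\sigma^2=2\kappa(\lambda_0-\lambda)+O(r^2).
\]
This continuous function of $\lambda$ is nonnegative at $\lambda_0-r$ and nonpositive at $\lambda_0+r$. It therefore has a zero $\hat\lambda$ between them, and the same display gives $\hat\lambda=\lambda_0+O(r^2)$.

\medskip
\emph{Comparison.}\;
Since $L_{\mathrm{MM}}(\theta+h_{\hat\lambda})=0$, the minimizers of $L_{\mathrm{MM}}$ are exactly the points $\theta+h$ with $h\in\mu^\perp$ and $t(\theta+h)=\sigma$. At these points $s(\theta+h)=F_{\hat\lambda}(h)-\hat\lambda\sigma^2$, which is least only at $h_{\hat\lambda}$. Hence
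\[
\hat\theta^{\mathrm{MM}}-\theta=h_{\hat\lambda}=\Bigl(G-\frac{Gvv^\top G}{\kappa}\Bigr)u-\frac{w}{2\kappa}\,Gv+O(r^2).
\]
By \eqref{eq:clt}, $\sqrt n$ times this vector has a centered normal limit with covariance
\[
\sigma_\varepsilon^2\Bigl(G-\frac{Gvv^\top G}{\kappa}\Bigr)+\frac{\sigma_\varepsilon^4}{2\kappa^2}\,Gvv^\top G,
\]
which equals $\Sigma_{\mathrm{MM}}$.\qed

\subsection{Proof of Corollaries~\ref{cor:hybrid} and~\ref{cor:mm}}

\begin{lemma}\label{lem:moments}
Let $a$ be a fixed linear function of $(u,w)$. Suppose that, for all large $n$, a random vector $e$ satisfies $\|e\|\le C(1+r)$ always and $\|e-a\|\le C(r^2+n^{-1})$ when $r\le r_0$. Then $\E ee^\top=\E aa^\top+o(n^{-1})$.
\end{lemma}

\begin{proof}
The two bounds give $\|e-a\|\le C'\{r\min(r,1)+n^{-1}\}$ for every sample. The vector $\sqrt n\,(Q_n-Q_s,u,w)$ has the same covariance as its Gaussian limit $Z$. So, for each $K>0$,
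\[
\E(nr^2-K)_+=\E\|Z\|^2-\E\min(nr^2,K)\longrightarrow\E(\|Z\|^2-K)_+.
\]
Now $nr^2\min(r,1)^2\le Kr^2+(nr^2-K)_+$. Taking expectations and letting $n\to\infty$ and then $K\to\infty$ gives $n\E\|e-a\|^2\to0$. Since $n\E\|a\|^2$ is constant, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Sections~\ref{app:hybrid} and~\ref{app:mm} verify the second hypothesis for the two estimation errors, with $n\E aa^\top$ equal to $\Sigma_{\mathrm H}(\omega)$ and $\Sigma_{\mathrm{MM}}$ respectively. For the first, every $\vartheta=(b_0,b^\top)^\top$ satisfies
\[
\sqrt{b^\top\Sigma_{k,x}b}\le t(\vartheta)\le\sigma+\sqrt{L_{\mathrm{MM}}(\vartheta)},\qquad
|b_0+\mu_{k,x}^\top b-\mu_{k,y}|\le\sqrt{L_{\mathrm{MM}}(\vartheta)}.
\]
Thus $\|\vartheta\|\le C\{1+L_{\mathrm{MM}}(\vartheta)\}$, which also shows that the minimizers exist. Finally, $L_{\mathrm{MM}}(\theta)=(t(\theta)-\sigma)^2\le|t(\theta)^2-\sigma^2|=|w|$, so
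\[
L_{\mathrm{MM}}(\hat\theta^{\mathrm{MM}})\le r,\qquad
\omega L_{\mathrm{MM}}(\hat\theta^{\mathrm H})\le L_{\mathrm H}(\theta)\le\sigma_\varepsilon^2+(1+\omega)r.
\]
Lemma~\ref{lem:moments} therefore applies to $\hat\theta^{\mathrm{MM}}-\theta$, and to $\hat\theta^{\mathrm H}-\theta$ when $\omega>0$.\qed

\subsection{Proof of Theorem~\ref{thm:cali}}

\emph{Expansion.}\;
This step follows \cite{hz}. Let $z$ be the slope part of $Q_s^{-1}u$. By \eqref{eq:expand}, $\hat\theta^{\mathrm{OLS}}-\theta=Q_n^{-1}u$, so
\[
\hat\beta^{\mathrm{OLS}}=\beta+z+O(r^2),\qquad
\sigma^2-\hat\sigma_\varepsilon^2=\|\beta\|^2-w+O(r^2+n^{-1}).
\]
The map $(x,y)\mapsto\sqrt y\,x/\|x\|$ is smooth near $(\beta,\|\beta\|^2)$. For large $n$ it follows that
\[
\hat\beta^{\mathrm{cali}}-\beta=\Bigl(I_d-\frac{\beta\beta^\top}{\|\beta\|^2}\Bigr)z-\frac{w}{2\|\beta\|^2}\,\beta+O(r^2+n^{-1}).
\]

\emph{Moments.}\;
Since $\|\hat\beta^{\mathrm{cali}}\|\le\sigma$ always, Lemma~\ref{lem:moments} applies. The slope block of $Q_s^{-1}$ is $\Sigma_{s,x}^{-1}$, so $n\E zz^\top=\sigma_\varepsilon^2\Sigma_{s,x}^{-1}$. Also $n\E w^2=2\sigma_\varepsilon^4$. The two linear terms are orthogonal vectors, and adding their expected squared norms gives the first formula.

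Under the normalization $\mu_{k,y}=\beta_0$, so $\tilde Y_j-Y_j^{\mathrm{test}}=(X_j^{\mathrm{test}})^\top(\hat\beta^{\mathrm{cali}}-\beta)-\varepsilon_j^{\mathrm{test}}$. The test noise is centered and independent of the other term, and the test covariates have empirical second moment $I_d$. Squaring and averaging gives the second formula.\qed

\end{document}
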